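# Computing Equilibria with Possibly Unaware Players: A Sharp Threshold at 1/8 for Two Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Rêgo proved that every game with awareness has a generalized Nash equilibrium, and asked whether all the iterated levels of unawareness are needed. We determine how much of their theorem survives for two players if the equilibrium must be computable, or if actual play must be chosen from finitely many levels. Payoffs lie in $[0,1]$. We construct a computable game with awareness, based on a $2\times2$ game, that has no computable generalized $1/8$-equilibrium. The constant is exact: for every $\varepsilon>1/8$, every computable two-player game with awareness, based on any finite extensive game with perfect recall, has a computable generalized $\varepsilon$-equilibrium. If actual play must be fixed after inspecting $k$ levels, regret $1/8+O(k^{-2})$ is achievable, with an implied constant that depends on the game, and this rate is optimal. For $n$ players we give lower and upper bounds on the threshold, both of the form $\frac12-(\frac12+o(1))\sqrt{\ln n/n}$.

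**Keywords:** Awareness, Approximate Equilibrium, Higher-Order Beliefs, Computability.

## 1 Introduction

A finite game can be written down in full, and an equilibrium can then be found to any desired accuracy. This changes when players may be unaware of some moves. In the model of Halpern and Rêgo [2007], each player has a game that he believes to be the true one. The players in that game have games of their own, and so on, possibly forever. A *generalized Nash equilibrium* gives each of these real and imagined players a best response in his own game. Halpern and Rêgo show that one always exists. They go on to ask about computing it, and whether one must consider every level of unawareness.

To see the difficulty, suppose that $A$ and $B$ independently choose 0 or 1. Both get 1 if they agree, and 0 otherwise. Both are aware of both moves, but $A$ believes that $B$ believes that … someone is aware only of move 0. That last player chooses 0, so in equilibrium everyone before him does too. Had he been aware only of move 1, everyone would choose 1.

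One might hope to break the chain by allowing each player a little *regret*, that is, a small loss relative to a best response. But if my opponent makes the wrong move with probability at most $1/4$, then the wrong move costs me at least $1/2$. So with regret at most $1/8$, I too make it with probability at most $1/4$. The influence of the last player survives a chain of any length. From such chains we build a computable game with awareness that has no computable generalized $1/8$-equilibrium.

This example uses very little of the model. A player may have many moves, he may be uncertain among many views that his opponent could hold, views may refer to each other in cycles, and awareness may grow during play. It is natural to expect that these features allow a stronger example. We show that with two players they do not. For each $\varepsilon>1/8$, a single algorithm finds a generalized $\varepsilon$-equilibrium of every two-player game with awareness with rational data and payoffs in $[0,1]$. It fixes each strategy after reading finitely many levels.

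The proof has two parts. With regret above $1/8$, any two patterns of behavior can be merged over a bounded number of levels. This step uses Halpern and Rêgo's conditions that a player cannot attribute to others more awareness than he has, and that his view changes only when his awareness does. A topological argument then turns the ability to merge two possibilities into a choice that works for all possibilities at once.

Section 2 reviews the model. Section 3 gives the examples, and Section 4 shows that they are optimal. Section 5 treats more players and awareness of unawareness. We discuss related work in Section 6 and open problems in Section 7. Proofs are in the appendix.

## 2 Games with awareness and their levels

### 2.1 Agents and regret

Let $\Gamma$ be a finite extensive game with perfect recall, $n\ge2$ players, set of histories $H$, and payoffs in $[0,1]$. We assume that some player moves in $\Gamma$.

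An *augmented game* is a finite game made from some of the runs of $\Gamma$ and possibly additional moves of nature. At each history where a player moves, it specifies his *awareness level*, a subset of $H$. A *game with awareness* is a triple $\Gamma^*=(\mathcal G,\Gamma^m,\mathcal F)$. Here $\mathcal G$ is a countable set of augmented games and $\Gamma^m\in\mathcal G$ is the modeler's game. If $i$ moves at history $h$ of $\Gamma^+\in\mathcal G$, then $\mathcal F(\Gamma^+,h)=(\Gamma',I)$ says that he believes he is at information set $I$ of $\Gamma'$. We then say that $\Gamma^+$ *points to* $\Gamma'$, and that the *agent* $(i,\Gamma')$ moves at $h$.

Halpern and Rêgo impose conditions A1–A12, M1–M3 and C1–C10. Our examples satisfy all of them. Our upper bounds use the following consequences.

- **P1** (C1, C2). An agent $(i,\Gamma')$ has the same awareness level wherever he moves, namely the set of histories of $\Gamma$ represented in $\Gamma'$. Every awareness level in $\Gamma'$ is a subset of it.
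- **P2** (C5). If a player moves twice along a run with the same awareness level, then the same agent moves both times.
- **P3** (C4). The pair $(\Gamma',I)$ is a value of $\mathcal F$ iff $\mathcal F(\Gamma',h)=(\Gamma',I)$ for all $h\in I$. So the agents who believe $\Gamma'$, and their information sets, can be read off from $\mathcal F(\Gamma',\cdot)$.
- **P4** (C8 and their Theorem 3.1(a)). Agents have perfect recall.

Let $S_v$ be the finite set of pure strategies of agent $v$. By P4 and Kuhn's theorem, we may use mixed strategies in $\Delta(S_v)$ in place of behavioral strategies. The conversion of a rational mixed strategy to a behavioral one is effective.

The payoff $U_v$ of $v=(i,\Gamma')$ is $i$'s expected payoff in $\Gamma'$. It depends only on $v$ and his *neighbors*, the finitely many other agents who move in $\Gamma'$. The *regret* of $v$ in a profile $y$ is $\max_{s\in S_v}U_v(s,y_{-v})-U_v(y)$. A strategy with regret at most $\varepsilon$ is an *$\varepsilon$-best response*.

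**Definition 2.1.** A *generalized $\varepsilon$-equilibrium* is a profile in which every agent has regret at most $\varepsilon$.

For $\varepsilon=0$ this is generalized Nash equilibrium.

The *rank* $\rho(v)\le|H|$ of an agent is the size of his awareness level. By P1, no neighbor of $v$ has larger rank than $v$. We call the neighbors of the same rank his *peers*.

### 2.2 Computability and robustness

Level 0 consists of $\Gamma^m$ and the games it points to. Level $k+1$ consists of the remaining games pointed to from level $k$. Each level is finite. Like Halpern and Rêgo, we discard games that cannot be reached from $\Gamma^m$. The level $\ell(v)$ of an agent is that of his game, and $V_k$ is the set of agents of level at most $k$. Everyone who actually plays is in $V_0$.

We name the games in $\mathcal G$ by natural numbers, with $\Gamma^m$ named 0. The *record* of a game consists of the game and the values of $\mathcal F$ on it, with games referred to by name. We call $\Gamma^*$ *computable* if all payoffs and probabilities are rational and records can be computed from names. A profile is *computable* if each agent's strategy can be computed to any precision from his name.

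Two games with awareness based on $\Gamma$ *agree up to level $k$* if, for some naming, they have the same records at levels $0,\dots,k$.

**Definition 2.2.** A profile for $V_0$ is *$(k,\varepsilon)$-robust* in $\Gamma^*$ if it extends to a generalized $\varepsilon$-equilibrium of every game with awareness that agrees with $\Gamma^*$ up to level $k$.

A modeler who has such a profile can ignore the higher levels: nothing in them can rule it out as $\varepsilon$-equilibrium play.

## 3 The lower bound

Let $\Gamma_n$ be the game in which $n$ players choose bits in turn, without observing each other. A player gets 1 if a strict majority of the others choose his bit, $1/2$ if exactly half do, and 0 otherwise. Thus $\Gamma_2$ is the game of the introduction. Let $H_b$ be the set of prefixes of the run in which everyone chooses $b$.

Take a countable directed graph with a nonterminal root. Its terminal nodes are among $0$ and $1$, and every other node has one or two successors. We turn the graph into a game with awareness based on $\Gamma_n$. Each augmented game begins with a move of nature, whose labels are used in no other game.

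- For a terminal node $b$, the game $G_b$ has only the run in which everyone chooses $b$. Each player has awareness level $H_b$ and believes $G_b$. We write $G_{b,i}=G_b$.
- For a nonterminal node $p$ and a player $i$, the game $G_{p,i}$ starts with nature choosing a successor $p'$ of $p$ uniformly. Everyone but $i$ observes this choice, and then $\Gamma_n$ is played. Player $i$ is fully aware and believes $G_{p,i}$. Each $j\ne i$ believes $G_{p',j}$. His awareness level is $H_{p'}$ if $p'$ is terminal, and $H$ otherwise.
- In $\Gamma^m$, nature has a single move and then $\Gamma_n$ is played. Each player $i$ is fully aware and believes $G_{\mathrm{root},i}$.

A player who believes one of these games has just one information set in it, so this determines $\mathcal F$.

For $L\ge1$, let
$$\varepsilon_L=\frac1{8\cos^2\frac{\pi}{L+2}}=\frac18+\frac18\tan^2\frac{\pi}{L+2}.$$
Thus $\varepsilon_1=1/2$, $\varepsilon_2=1/4$, and $\varepsilon_L=1/8+\Theta(L^{-2})$.

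**Theorem 3.1.**

*(a) There is a computable game with awareness based on $\Gamma_2$ that has no computable generalized $1/8$-equilibrium.*

*(b) There is a computable game with awareness based on $\Gamma_2$ that has no $(k,\varepsilon)$-robust profile for any $k\ge0$ and $\varepsilon<\varepsilon_{k+2}$.*

The graph for (b) is an infinite path. The graph for (a) has one path for each Turing machine, which ends in $b$ if the machine outputs $b$.

## 4 A matching upper bound

Let $N_k=\sum_{v\in V_k}|S_v|$, and let $\kappa=\lceil\log_2(N_0+1)\rceil+|H|$. Note that $\kappa$ depends only on $\Gamma$ and level 0.

**Theorem 4.1.**

*(a) For each $\varepsilon>1/8$ there is an algorithm that, given $\Gamma$ and access to the records of any two-player game with awareness with rational data, outputs a generalized $\varepsilon$-equilibrium, one agent at a time.*

*(b) If $\varepsilon>\varepsilon_L$, then every two-player game with awareness has an $(L\kappa,\varepsilon)$-robust profile.*

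**Corollary 4.2.** *Every computable two-player game with awareness has a computable generalized $\varepsilon$-equilibrium iff $\varepsilon>1/8$. Every two-player game with awareness has a $(k,\varepsilon)$-robust profile for some $k$ iff $\varepsilon>1/8$.*

For a fixed game, Theorem 4.1(b) gives regret $1/8+O(k^{-2})$ from $k$ levels. Theorem 3.1(b) shows that this rate cannot be improved in general.

### 4.1 Merging two profiles

Suppose that an agent faces one of two profiles. If these are close, he can choose approximate best responses that are closer still. We measure closeness as follows.

**Definition 4.3.** An *$(n,\varepsilon)$-ladder with $L$ steps* assigns to each finite set $S$ compact convex sets
$$R_0(S)\subseteq\dots\subseteq R_L(S)=\Delta(S)^2,$$
where $R_0(S)$ is the diagonal, such that the following holds. Let $v$ be an agent in an $n$-player game with awareness, and let $t<L$. Let $y,y'$ be profiles with $(y_w,y'_w)\in R_{t+1}(S_w)$ for each peer $w$ of $v$, and $y_w=y'_w$ for each other neighbor. Then there is a pair $(x,x')\in R_t(S_v)$ of $\varepsilon$-best responses to $y$ and $y'$, respectively.

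**Proposition 4.4.** *There is a $(2,\varepsilon_L)$-ladder with $L$ steps.*

### 4.2 From two profiles to all of them

By arranging merges in a tournament, we can merge $2^J$ profiles in $JL$ steps. This does not immediately suffice, since the number of possibilities at level $k$ may grow much faster than we can merge them.

The way out is to count our own options. Up to rounding, there are finitely many profiles for $V_0$, and their number does not depend on $k$. If each were ruled out by some behavior at level $k$, we could merge just these finitely many behaviors and get a profile compatible with all of them, a contradiction.

An algorithm needs more. It must recognize a good choice, and it must be able to keep choosing forever, even though agents at high levels may respond to agents at low levels. In the appendix we give a decidable cohomological condition that serves both purposes. It yields the following result.

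**Theorem 4.5.** *Suppose that there is an $(n,\varepsilon_*)$-ladder with $L$ steps, and let $\varepsilon>\varepsilon_*$.*

*(a) There is an algorithm that, given $\Gamma$ and access to the records of any $n$-player game with awareness with rational data, outputs a generalized $\varepsilon$-equilibrium, one agent at a time.*

*(b) Every $n$-player game with awareness has an $(L\kappa,\varepsilon)$-robust profile.*

Theorem 4.1 follows from Proposition 4.4 and Theorem 4.5.

## 5 More players and awareness of unawareness

For $0\le\alpha\le1/2$, let $\xi$ be binomial with $n-1$ trials and success probability $\alpha$, and put
$$D(\alpha)=\Pr[\xi<\tfrac{n-1}2]-\Pr[\xi>\tfrac{n-1}2].$$
This is the total variation distance between $n-1$ independent coins of bias $\alpha$ and $n-1$ of bias $1-\alpha$. Define
$$\lambda_n=\max_\alpha\,\alpha D(\alpha),\qquad \mu_n=\min\{\alpha: D(\alpha)\le2\alpha\}.$$

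**Theorem 5.1.** *Let $n\ge2$.*

*(a) Some computable $n$-player game with awareness has no computable generalized $\lambda_n$-equilibrium. Another has no $(k,\lambda_n)$-robust profile for any $k$.*

*(b) For every $\varepsilon>\mu_n$, both conclusions of Theorem 4.5 hold, with $L=2$.*

*(c) We have $\lambda_n\le\mu_n<1/2$, and both numbers are $\frac12-(\frac12+o(1))\sqrt{\ln n/n}$.*

So regret $1/2$ is always achievable, however many players and moves there are, and no smaller constant works for all $n$.

Halpern and Rêgo model awareness of unawareness by adding virtual moves. That model keeps C4, C5 and C8, and P1 follows from its conditions C1′ and C2′ if we count only non-virtual histories. Our upper bounds therefore hold there too, with the same proofs, provided that the payoffs of virtual runs also lie in $[0,1]$.

## 6 Related Work

Generalized Nash equilibrium is due to Halpern and Rêgo [2007], and Rêgo and Halpern [2007] extend other solution concepts to the same model. For infinite $\mathcal G$, the existence proof goes through a nonconstructive theorem on games with infinitely many players. Three other lines of work are close to ours.

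- **Higher-order beliefs.** The contagion along our paths is that of Rubinstein's [1989] electronic mail game. Weinstein and Yildiz [2007a] show how generally it affects exact predictions, and in [2007b] they give a stability condition under which high orders matter little. Our upper bound needs no stability condition. It does need regret to be measured in expectation: if every move played had to be $\varepsilon$-optimal, our examples would work for every $\varepsilon<1$.
- **Nonconstructive equilibria.** Hellman [2014] and Simon and Tomkowicz [2017] give Bayesian games with a continuum of states that have no measurable $\varepsilon$-equilibrium for small $\varepsilon$. Pauly [2010] studies the noncomputability of exact equilibria of finite games with real payoffs. Our games are countable and have rational data, and we find the exact constant for two players.
- **Approximation in finite games.** Mixing two pure strategies to get a regret guarantee goes back at least to Daskalakis, Mehta and Papadimitriou [2009]. For finite two-player Bayesian games, polynomial time suffices for regret $1/2+\delta$ [Deligkas et al. 2017], and for $0.191$ with two actions [Kanellopoulos and Melissourgos 2026]. Deligkas et al. [2022] prove PPAD-hardness below $1/2$ for graphical games using majority payoffs, the same device that we use in $\Gamma_n$. In those problems the whole game is known and time is limited. In ours, time is unlimited, but almost all of the game is unknown when a strategy is chosen.

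The topological tools are classical. Homologically nontrivial projections of equilibrium sets appear in Mertens's [1989] definition of stability. Lemma A.6(c) is the Lusternik–Schnirelmann cup product argument, and Lemma A.6(d) is a parametrized fixed-point theorem in the tradition of Browder [1960]. The cover by shifted grids is standard in dimension theory.

## 7 Conclusion

With two players, the existence theorem for games with awareness can be made effective, and the higher levels of unawareness can be ignored, exactly when regret above $1/8$ is tolerated. Several questions remain.

- We have not determined the exact threshold for any $n\ge3$.
- Our algorithm takes the modeler's point of view. The strategy it gives an agent may depend on parts of $\mathcal G$ that the agent does not contemplate. What is the threshold if each strategy must be computed from the agent's own view alone?
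- We make no claim that the algorithm is efficient. Nor do we know whether, for fixed $\varepsilon>1/8$, the number of levels needed must grow with the size of the game.

## Appendix A: Proofs

Both two-player bounds use the same sequence. Given $L\ge1$, let $\theta=\pi/(L+2)$ and
$$d_t=\frac{\sin((t+2)\theta)}{2\cos\theta\,\sin((t+1)\theta)}\qquad(0\le t\le L).$$
The identity $\sin((t+3)\theta)=2\cos\theta\sin((t+2)\theta)-\sin((t+1)\theta)$ gives
$$d_0=1,\qquad d_{t+1}=1-2\varepsilon_L/d_t,\qquad d_L=0.\tag{1}$$
We have $d_t>0$ for $t<L$. The sequence decreases, since $d_1<d_0$ and the recursion is monotone.

### A.1 The examples

**Lemma A.1.** *The construction of Section 3 gives a game with awareness.*

**Proof.** We check Halpern and Rêgo's conditions.

Each augmented game consists of a new move of nature followed by all of $\Gamma_n$ or by one of its runs, with the original movers and payoffs. In $\Gamma^m$ it is all of $\Gamma_n$. Awareness levels are $H$ or $H_b$ and are constant on information sets. Each player moves once per run and has one information set in $\Gamma_n$. This gives A1–A8, A10–A12 and M1–M3. Conditions A9 and C10 compare players' information sets at shared histories. They hold because distinct games share only the empty history, where nature moves in every augmented game.

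A player with awareness level $H$ believes a game containing all of $\Gamma_n$. A player with level $H_b$ believes $G_b$, where everyone has level $H_b$. This gives C1 and C2. The information set to which $\mathcal F$ sends a player represents exactly those histories of his information set in $\Gamma_n$ of which he is aware. This gives C3 and C6. At that information set he has the same awareness level, and $\mathcal F$ sends it to itself, which gives C4 and C7. Conditions C5 and C8 hold because $\mathcal F$ is constant on information sets and nobody moves twice.

Finally, C9 asks that each information set in the range of $\mathcal F$ contain a history along which all players make moves they are aware of. In $G_b$ this is clear. In $G_{p,i}$, take any successor $p'$. Let all earlier players choose $p'$ if it is terminal, and 0 otherwise. ∎

**Lemma A.2.** *Let $\alpha<1/2$ attain the maximum that defines $\lambda_n$. Suppose that a path of nodes, each with a single successor, leads from $p$ to the terminal node $b$. In every generalized $\lambda_n$-equilibrium, each agent $(i,G_{p,i})$ chooses $1-b$ with probability at most $\alpha$.*

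**Proof.** We use induction on the length of the path. At the terminal node the probability is 0. Suppose that the $n-1$ opponents of an agent independently choose $1-b$ with probabilities at most $\alpha$. His gain from choosing $b$ over $1-b$ is nonincreasing in these probabilities, so it is at least $D(\alpha)>0$. If he chooses $1-b$ with probability $e$, then $eD(\alpha)\le\lambda_n=\alpha D(\alpha)$. ∎

**Proof of Theorems 3.1 and 5.1(a).** Let $\varphi_e$ be the $e$th partial computable function. Consider the graph with root $s_0$ in which $s_e$ has successors $s_{e+1}$ and $(e,0)$. The successor of $(e,t)$ is $b$ if $\varphi_e(e)$ halts within $t$ steps with output $b\in\{0,1\}$, and is $(e,t+1)$ otherwise. The resulting game with awareness is computable.

Suppose that it has a computable generalized $\lambda_n$-equilibrium. Given $e$, compute the probability that agent $(1,G_{(e,0),1})$ chooses 1, with error less than $1/2-\alpha$. Let $f(e)=1$ if the result exceeds $1/2$, and $f(e)=0$ otherwise. By Lemma A.2, $f(e)=\varphi_e(e)$ whenever $\varphi_e(e)\in\{0,1\}$. Taking $e$ with $\varphi_e=1-f$ gives a contradiction. Since $\lambda_2=\max_\alpha\alpha(1-2\alpha)=1/8$, this proves Theorem 3.1(a) and the first half of Theorem 5.1(a).

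Now let $\Gamma^*$ come from the infinite path $p_0\to p_1\to\cdots$. Given $k$, put $L=k+2$, and let $\Gamma^*_b$ come from the path $p_0\to\dots\to p_{L-1}\to b$. Both $\Gamma^*_0$ and $\Gamma^*_1$ agree with $\Gamma^*$ up to level $k$. By Lemma A.2, in a generalized $\lambda_n$-equilibrium of $\Gamma^*_b$ the agents at the root choose $b$ with probability greater than $1/2$. No profile does this for both values of $b$. This completes the proof of Theorem 5.1(a).

For Theorem 3.1(b), let $n=2$ and $\varepsilon<\varepsilon_L$, and take a generalized $\varepsilon$-equilibrium of $\Gamma^*_b$. Let $e_t$ be the larger of the probabilities with which the two agents at distance $t$ from the terminal node choose $1-b$. Then $1-2e_0=d_0$. If $t<L$ and $1-2e_t\ge d_t$, then $e_{t+1}d_t\le\varepsilon$, so $1-2e_{t+1}>d_{t+1}$ by (1). Hence $e_L<1/2$, and again no profile works for both values of $b$. ∎

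### A.2 Ladders

**Lemma A.3.** *For each agent $v$ there is a function $W_v(s,y)$ of his pure strategy $s$ and his neighbors' profile $y$ such that $U_v(s,y)-W_v(s,y)$ does not depend on $s$. Moreover, $W_v(s,y)$ is the expected output of a randomized procedure with outputs in $[0,1]$ and the following properties:*

- *it uses $y$ only by drawing pure strategies of neighbors, independently and at most once for each neighbor;*
- *in each execution, it draws the strategies of at most $n-1$ peers.*

**Proof.** Let $v=(i,\Gamma')$. Simulate $\Gamma'$ with $v$ playing $s$, drawing a neighbor's strategy when he is first called to move. If a peer belonging to player $i$ is called, stop without drawing and output 0. Otherwise, output $i$'s payoff at the end of the run.

By P1, peers have the same awareness level as $v$. By P2, therefore, $v$ does not move on any run on which a peer belonging to $i$ moves. The difference $U_v-W_v$ is the contribution of these runs, so it does not depend on $s$. By P2 again, at most one peer of each other player moves on a run. ∎

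**Lemma A.4.** *Let $d>0$, and suppose that $|W_v(s,y)-W_v(s,y')|\le d$ for all $s$. Then $v$ has $\varepsilon$-best responses to $y$ and $y'$ whose total variation distance is at most $\max(0,1-2\varepsilon/d)$.*

**Proof.** Let $s$ and $s'$ be pure best responses to $y$ and $y'$. Put
$$r=W_v(s,y)-W_v(s',y),\qquad r'=W_v(s',y')-W_v(s,y').$$
Then $r,r'\ge0$ and $r+r'\le2d$. Let $\beta=\min(1,\varepsilon/r)$ and $\beta'=\min(1,\varepsilon/r')$, where $\varepsilon/0=\infty$.

If $\beta+\beta'\ge1$, then $(1-\beta)s+\beta s'$ is an $\varepsilon$-best response to both profiles. Otherwise, use $(1-\beta)s+\beta s'$ against $y$ and $\beta's+(1-\beta')s'$ against $y'$. Their distance is at most $1-\beta-\beta'$, and
$$\beta+\beta'=\varepsilon\Big(\frac1r+\frac1{r'}\Big)\ge\frac{4\varepsilon}{r+r'}\ge\frac{2\varepsilon}d.\qquad∎$$

**Proof of Proposition 4.4.** Let $R_t$ consist of the pairs at total variation distance at most $d_{L-t}$. Take $y,y'$ as in Definition 4.3. The procedure of Lemma A.3 draws at most one peer, and its other draws have the same laws under $y$ and $y'$. So its two executions can be coupled to differ with probability at most $d_{L-t-1}$. Now apply Lemma A.4 and (1). ∎

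Next we merge many profiles. Fix an $(n,\varepsilon_*)$-ladder with $L$ steps and an integer $J\ge1$, and let $\Sigma=\{0,1\}^J$. For each integer $\tau$ we define a set $K_\tau(S)$ of tuples $(x^c)_{c\in\Sigma}$ of elements of $\Delta(S)$.

- For $\tau\le0$, it consists of the constant tuples.
- For $\tau\ge JL$, it consists of all tuples.
- Let $\tau=(j-1)L+t$, with $1\le j\le J$ and $0\le t\le L$. We require that $x^c$ depend only on the first $j$ bits of $c$, and that $(x^{u0},x^{u1})\in R_t(S)$ for each $u\in\{0,1\}^{j-1}$.

The clauses agree where they overlap, because $R_0$ is the diagonal and $R_L$ contains all pairs. The sets $K_\tau$ are nonempty, compact and convex, and they increase with $\tau$.

**Lemma A.5.** *Let $\tau(w)=\ell(w)+L\rho(w)-\tau_0$ for some integer $\tau_0$, and write $K^w=K_{\tau(w)}(S_w)$. Let $\eta>\varepsilon_*$. For each agent $v$ there is a continuous map from the product of the $K^w$ over his neighbors to $K^v$ such that, for each $c\in\Sigma$, component $c$ of the output is an $\eta$-best response to component $c$ of the input.*

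**Proof.** We first show that for each input, $K^v$ contains a tuple of $\varepsilon_*$-best responses. A neighbor $w$ has $\ell(w)\le\ell(v)+1$. So $\tau(w)\le\tau(v)+1$ if $w$ is a peer, and $\tau(w)\le\tau(v)+1-L$ otherwise.

If $\tau(v)<0$, the input is constant and we use a single best response. If $\tau(v)\ge JL$, any best responses will do. Otherwise, write $\tau(v)=(j-1)L+t$ with $0\le t<L$. The input depends only on the first $j$ bits. For each $u\in\{0,1\}^{j-1}$, its components $u0$ and $u1$ are related by $R_{t+1}$ at the peers, and are equal at the other neighbors. The ladder gives responses $(x^{u0},x^{u1})\in R_t$. These form a tuple in $K^v$.

Since $\eta>\varepsilon_*$, the tuple chosen for an input consists of $\eta$-best responses on a neighborhood of that input. Cover the compact domain by finitely many such neighborhoods, and average their tuples with a partition of unity. The average has the required properties, because $K^v$ is convex and regret is affine in one's own strategy. ∎

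### A.3 Essential maps

We use Čech cohomology of compact metric pairs, with coefficients in $\mathbb Z/2$. We need the following standard properties [Spanier 1966, Ch. 6; Bredon 1997, Ch. II]: homotopy invariance, the exact sequence of a triple, relative cup products, the Künneth formula, continuity under decreasing intersections, and excision in the form $\check H^*(A\cup A',A')\cong\check H^*(A,A\cap A')$ for compact $A,A'$.

Let $B$ be a nonempty compact convex subset of a Euclidean space, with relative boundary $\partial B$. (If $B$ is a point, then $\partial B=\emptyset$.) The group $\check H^{\dim B}(B,\partial B)$ has one nonzero element. For a continuous map $f:C\to B$ on a compact metric space, let $[f]\in\check H^{\dim B}(C,f^{-1}\partial B)$ be the pullback of this element. Call $f$ *essential* if $[f]\ne0$. An essential map has nonempty domain. For a map into a product, $[(f,g)]=[f]\smile[g]$.

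**Lemma A.6.**

*(a) Identity maps are essential, and so are Cartesian products of essential maps.*

*(b) If $f\circ\pi$ is essential, then so is $f$. An essential map on a finite disjoint union of closed sets is essential on one of them.*

*(c) If $(f_1,\dots,f_r):C\to B_1\times\dots\times B_r$ is essential and the closed sets $C_1,\dots,C_r$ cover $C$, then $f_j|_{C_j}$ is essential for some $j$.*

*(d) If $(f,g):C\to B\times B'$ is essential and $\psi:C\to B$ is continuous, then $g$ is essential on $\{z:f(z)=\psi(z)\}$.*

**Proof.** Part (a) follows from the Künneth formula, and (b) from functoriality and additivity.

For (c), let $A_j=f_j^{-1}\partial B_j$. If $f_j|_{C_j}$ is not essential, then by excision $[f_j]$ vanishes on $(C_j\cup A_j,A_j)$. By exactness, it comes from $\check H^*(C,C_j\cup A_j)$. If this holds for every $j$, then the product of the $[f_j]$ comes from $\check H^*(C,C)=0$, a contradiction.

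For (d), identify $B$ with a round ball by a homeomorphism. For $\delta>0$, let
$$C_\delta=\{z:|f(z)-\psi(z)|\ge\delta\},\qquad Z_\delta=\{z:|f(z)-\psi(z)|\le\delta\}.$$
For $z\in C_\delta$, let $f'(z)$ be the point where the ray from $\psi(z)$ through $f(z)$ leaves the ball. The map $f'$ is continuous, takes values in $\partial B$, and equals $f$ wherever $f(z)\in\partial B$. The straight-line homotopy from $f$ to $f'$ is a homotopy of maps of pairs, so $f|_{C_\delta}$ is not essential. By (c), $g|_{Z_\delta}$ is essential for every $\delta>0$. By continuity of Čech cohomology, $g$ is essential on the intersection of the $Z_\delta$. ∎

### A.4 The algorithm

Let $X_k$ be the set of profiles for $V_k$, and $Y_k$ the set of profiles for the agents of level exactly $k$. (If there are none, $Y_k$ is a point.) Put $V_{-1}=\emptyset$. For a profile $x$ of some of the agents in $V_{k-1}$, let
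$$E(x,k,\eta)=\{y\in X_k: y\text{ extends }x\text{, and each agent in }V_{k-1}\text{ has regret at most }\eta\}.$$
This makes sense because the neighbors of agents in $V_{k-1}$ lie in $V_k$. Call $x$ *$(k,\eta)$-safe* if the projection $E(x,k,\eta)\to Y_k$ is essential. By P3, this depends only on the records at levels $0,\dots,k$.

**Lemma A.7.** *If $x$, $\eta$ and the records are rational, then it is decidable whether $x$ is $(k,\eta)$-safe.*

**Proof.** Write the points of $E=E(x,k,\eta)$ as $(u,b)$ with $b\in Y_k$, and form the mapping cylinder
$$M=\{(tu,b,t):(u,b)\in E,\ 0\le t\le1\}\cup(\{0\}\times Y_k\times\{0\}).$$
Identify $E$ with the slice $t=1$. Let $M'$ and $E'$ be the parts of $M$ and $E$ where $b\in\partial Y_k$. The pair $(M,M')$ deformation retracts onto $(Y_k,\partial Y_k)$, by a retraction that extends the projection of $E$. So $x$ is safe iff the restriction $\check H^*(M,M')\to\check H^*(E,E')$ is nonzero.

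All four sets are compact and semialgebraic over $\mathbb Q$. There is an algorithm that triangulates such a set so that finitely many given closed semialgebraic subsets become subcomplexes [Basu, Pollack and Roy 2006]. The restriction map can then be computed by linear algebra over $\mathbb Z/2$. ∎

The next lemma is the main step.

**Lemma A.8.** *Suppose that there is an $(n,\varepsilon_*)$-ladder with $L$ steps, and let $\varepsilon_*<\eta<\eta'$. Put $J=\lceil\log_2(N_k+1)\rceil$ and $k'=k+L(J+|H|)$. Every rational $(k,\eta)$-safe profile $x$ has a rational extension $x'\in X_k$ that is $(k',\eta')$-safe.*

**Proof.** *Step 1: merge $2^J$ copies.* Apply Lemma A.5 with
$$\tau(v)=\ell(v)-k+L(\rho(v)-|H|).$$
If $\ell(v)\le k$, then $\tau(v)\le0$, so $K^v$ consists of the constant tuples. If $\ell(v)=k'$, then $\tau(v)\ge JL$, so $K^v$ consists of all tuples. Let $T$ be the product of the $K^v$ with $k<\ell(v)<k'$, and let
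$$C=E(x,k,\eta)\times T\times (Y_{k'})^\Sigma.$$
A point of $C$ determines profiles $y^c\in X_{k'}$ for $c\in\Sigma$. These coincide on $V_k$, and the tuple of each agent $v$ lies in $K^v$.

Let $f:C\to Y_k\times T$ and $g:C\to(Y_{k'})^\Sigma$ be the projections. Since $x$ is safe, $(f,g)$ is essential by Lemma A.6(a). The maps of Lemma A.5 for the agents with $k\le\ell(v)<k'$ together form a continuous map $\psi:C\to Y_k\times T$. By Lemma A.6(d), $g$ is essential on $Z=\{f=\psi\}$.

At a point of $Z$, each $y^c$ extends $x$ and gives every agent in $V_{k'-1}$ regret at most $\eta$. For the agents in $V_{k-1}$ this holds by the definition of $E$. For the others it holds because $f=\psi$.

*Step 2: confine the common part to a small box.* Write $N=N_k$, so that $X_k\subseteq\mathbb R^N$, and let $\gamma=(\eta'-\eta)/(2N)$. For $j=0,\dots,N$, let $P_j$ consist of the points of $X_k$ all of whose coordinates are at distance at least $\gamma/(2N+2)$ from the grid $\gamma(\mathbb Z+\frac j{N+1})$. A coordinate violates this condition for at most one $j$, so the $N+1$ sets $P_j$ cover $X_k$. Each $P_j$ is a finite disjoint union of closed *cells*, each of diameter at most $\gamma$ in the maximum norm.

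Since $|\Sigma|\ge N+1$, we can choose distinct $c_0,\dots,c_N\in\Sigma$. Apply Lemma A.6(c) to $g|_Z$. To component $c_j$ assign the points of $Z$ whose common $V_k$-part lies in $P_j$, and to the other components assign the empty set. Then apply Lemma A.6(b) to the cells. We obtain an index $c$ and a nonempty compact set $Z'\subseteq Z$ such that component $c$ of $g$ is essential on $Z'$, and the $V_k$-parts of all points of $Z'$ lie in one cell.

*Step 3: round.* Choose a rational $x'\in X_k$ that extends $x$ and is within $\gamma$ of one of these $V_k$-parts. It is then within $2\gamma$ of all of them. For $z\in Z'$, let $\pi(z)$ be the profile $y^c$ with its $V_k$-part replaced by $x'$.

This replacement moves the agents' strategies by at most $N\gamma$ in summed total variation distance. So it changes each expected payoff by at most $N\gamma$, and each regret by at most $2N\gamma=\eta'-\eta$. Thus $\pi$ maps $Z'$ continuously into $E(x',k',\eta')$. Its composition with the projection to $Y_{k'}$ is component $c$ of $g$, which is essential. By Lemma A.6(b), $x'$ is $(k',\eta')$-safe. ∎

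**Proof of Theorem 4.5.** Fix a computable sequence of rationals with $\varepsilon_*<\eta_0<\eta_1<\dots<\varepsilon$. The empty profile $x_0$ is $(0,\eta_0)$-safe, since the projection in question is the identity of $Y_0$. Repeated use of Lemma A.8 gives levels $0=k_0<k_1<\cdots$ and rational profiles $x_1,x_2,\dots$ such that $x_s\in X_{k_{s-1}}$ extends $x_{s-1}$ and is $(k_s,\eta_s)$-safe.

The union of the $x_s$ is a generalized $\varepsilon$-equilibrium. Indeed, given an agent $v$, take $s$ such that $x_s$ specifies the strategies of $v$ and all his neighbors. Since $E(x_s,k_s,\eta_s)$ is nonempty, the regret of $v$ is at most $\eta_s$.

For (a), the algorithm computes $k_s$, reads the records up to that level, and tests the rational extensions of $x_{s-1}$ one by one using Lemma A.7. By Lemma A.8, it finds a safe one.

For (b), note that $k_1=L\kappa$. The profile $x_1\in X_0$ is $(k_1,\eta_1)$-safe in every game that agrees with $\Gamma^*$ up to level $k_1$. In each such game we can continue the construction from $x_1$. So $x_1$ is $(L\kappa,\varepsilon)$-robust. ∎

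### A.5 Many players

**Proof of Theorem 5.1(b).** Write $\alpha=\mu_n$. By Theorem 4.5, it suffices to give an $(n,\alpha)$-ladder with two steps. Let
$$R_1(S)=\{((1-\alpha)p+\alpha p',\ \alpha p+(1-\alpha)p'):p,p'\in\Delta(S)\}.$$
This set is compact and convex, and it contains the diagonal. Given any profiles $y,y'$, taking $p,p'$ to be best responses to them gives a pair of $\alpha$-best responses in $R_1$. This is the step from $R_2$ to $R_1$.

Now suppose that the two strategies of each peer $w$ form a pair in $R_1$, built from $p_w$ and $p'_w$, and that $y$ and $y'$ agree at the other neighbors. Run the procedure of Lemma A.3 after tossing $n-1$ independent coins. For the $j$th peer $w$ encountered, draw from $p'_w$ if coin $j$ is heads, and from $p_w$ otherwise. Given the coins, the expected output is a number in $[0,1]$. Its average is $W_v(s,y)$ for coins of bias $\alpha$, and $W_v(s,y')$ for coins of bias $1-\alpha$. These averages differ by at most $D(\alpha)\le2\alpha$. Lemma A.4 now gives a common $\alpha$-best response. This is the step from $R_1$ to $R_0$. ∎

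**Proof of Theorem 5.1(c).** Since $D$ is continuous, $D(0)=1$ and $D(1/2)=0$, we have $0<\mu_n<1/2$. Parts (a) and (b) imply $\lambda_n\le\mu_n$. Write $r=n-1$ and $\alpha=1/2-\delta$.

Hoeffding's inequality gives $D(\alpha)\ge1-2e^{-2r\delta^2}$. Taking $\delta=\frac12\sqrt{\ln r/r}$, we get
$$\lambda_n\ge\tfrac12-\tfrac12\sqrt{\ln r/r}-r^{-1/2}.$$

For the other direction, fix $0<a<1/2$ and take $\delta=a\sqrt{\ln r/r}$. The quantity $1-D(\alpha)$ is the sum, over all strings of $r$ coin tosses, of the smaller of the string's probabilities under biases $\alpha$ and $1-\alpha$. For a string with $j$ heads, this is
$$2^{-r}(1-4\delta^2)^{r/2}\Big(\frac{1-2\delta}{1+2\delta}\Big)^{|j-r/2|}.$$
By Chebyshev's inequality, at least three quarters of the strings have $|j-r/2|\le\sqrt r$. Hence $1-D(\alpha)\ge r^{-2a^2-o(1)}$. Since $2a^2<1/2$, this exceeds $2\delta$ for large $r$. Then $D(\alpha)\le2\alpha$, so $\mu_n\le\frac12-a\sqrt{\ln r/r}$. As $a<1/2$ was arbitrary, the result follows. ∎
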